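# Learning Almost Every Conjunctive Specification within a Square-Root Factor of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive synthesizer should identify the user's specification with few questions. We study conjunctions of $n$ arbitrary, possibly dependent predicates, learned from membership questions. Let OPT be the worst-case number of questions of the best computationally unbounded learner. The SPEX algorithm is known to be within a factor $O(n)$ of OPT.

We present Sift, an exact learner that uses a satisfiability solver and runs in expected time polynomial in its input size and OPT. For all but a $2^{-\sqrt n}$ fraction of the specifications, it asks $O(\sqrt n\cdot\mathrm{OPT})$ questions in expectation. The fraction may be measured uniformly or by any prior given by a sampler.

We show that the exponent $1/2$ is optimal unless PSPACE equals the polynomial hierarchy. Under this assumption, no efficient learner achieves a factor $n^{1/2-\varepsilon}$, even on a constant fraction of the specifications. We also show, unconditionally, that randomization reduces the worst-case number of questions by at most a factor $O(\sqrt{n\log(2\,\mathrm{OPT})})$, and sometimes by $\Omega(\sqrt{n/\log n})$.

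## 1. Introduction

In programming by example, a synthesizer can resolve ambiguity by showing the user an example and asking whether it is acceptable [9, 10]. Each question costs human attention, so the number of questions is a central measure of quality.

Drachsler-Cohen, Vechev and Yahav [1] asked for a learner that minimizes this number when specifications are built from dependent predicates. Their algorithm, SPEX, starts from the strictest conjunction and uses a solver to find minimal ways of relaxing it. Their optimality argument treats one literal at a time and sets aside the order of the questions. A later analysis with Bshouty [2] proved a total cost within a factor $n$ of the deterministic optimum. When that optimum is polynomial in $n$, general decision-tree bounds [3, 4, 5] improve this factor only to order $n/\log n$. This leaves the original question: how close to the optimum can a learner with a solver get?

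**This Work.** We determine the exponent of the answer for conjunctive and disjunctive specifications, when the guarantee must hold for almost all targets. A factor $O(\sqrt n)$ is achievable, and a factor $n^{1/2-\varepsilon}$ is not, unless PSPACE equals the polynomial hierarchy PH.

The upper bound assumes nothing about the dependencies between predicates, and the domain may be exponentially large. As in [2], the benchmark is the optimal *worst-case* number of questions. Our learner always returns the correct specification. On the exceptional targets, its guarantee is the earlier factor $O(n)$.

**Sift Operation.** At each step, Sift computes the minimal relaxations of its current candidate. Usually it asks about the one that the user is most likely to accept. Occasionally it asks about all of them. When acceptance is likely, the first kind of step removes predicates cheaply. When acceptance is unlikely, the second kind determines the answers to many questions of an optimal learner at once, although Sift never computes that learner.

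**Main Contributions.**

- An efficient exact learner that, on a target drawn from a given prior, asks $O((\sqrt n+t)\,\mathrm{OPT})$ questions with probability at least $1-2^{-t}$ (Theorem 2).
- A proof that the exponent cannot be improved unless PSPACE = PH, even for the uniform prior (Theorem 3).
- Bounds on the worst-case benefit of randomization, which match up to a logarithmic factor when OPT is polynomial in $n$ (Theorem 4).

## 2. Overview

This section describes the ideas informally.

### 2.1 Learning by Relaxation

Consider the predicates $x\le2$, $y\le2$ and $x=y$, adapted from the running example of [1]. Their conjunction has two minimal relaxations. The point $(1,2)$ violates only the equality, and $(3,3)$ violates only the two bounds. If the user accepts one of these points, the predicates it violates can be dropped.

A rejection is also informative. If $(1,2)$ is rejected, then so is $(3,2)$, which violates the equality as well. In general, every example outside the candidate contains a minimal relaxation among its violations. Rejecting that relaxation rules the example out.

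We call asking about all minimal relaxations a *sweep*. A sweep costs $O(\mathrm{OPT})$ questions and either removes a predicate or confirms the candidate. This gives the factor $O(n)$.

### 2.2 Our Approach: Following an Unknown Learner

**Challenge 1.** *How can a learner keep up with an optimal strategy that it cannot compute?*

Fix a number $m$. Suppose that some relaxation is accepted with probability at least $1/(2m)$. Asking about it removes a predicate with that probability, so such questions cost $O(nm)$ in total.

Suppose instead that every relaxation is less likely. Imagine continuing the optimal learner, answering according to our candidate, until it has received $m$ more rejections. Each of these $m$ examples contains a minimal relaxation. By a union bound, the user rejects all those relaxations with probability at least $1/2$. We do not know which relaxations they are, but a sweep includes them all.

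Thus, after $O(\mathrm{OPT}/m)$ such sweeps, the optimal learner has no questions left. The total is $O(nm+\mathrm{OPT}^2/m)$, and $m\approx\mathrm{OPT}/\sqrt n$ balances the two terms.

### 2.3 Why the Square Root Remains

**Challenge 2.** *Can more computation between questions give a better exponent?*

We build about $\sqrt n$ consecutive stages, each with about $\sqrt n$ combination locks. A stage can be completed by opening all its locks. It also has a shortcut that requires only a few of them, but choosing those few amounts to acting as the prover in an interactive proof for a quantified Boolean formula. If the formula is true, an unbounded learner uses the shortcuts. If it is false, every learner must open a constant fraction of the locks. An efficient learner that came close to the optimum would therefore decide the formula.

## 3. Exact Learning from Examples

**Specifications.** Let $F$ be a set of $n$ predicates over a domain $X$. For an example $x\in X$, let $V(x)\subseteq F$ be the set of predicates that $x$ violates.

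**Definition 1 (Conjunctive Specification).** A specification is a set $S\subseteq F$. An example $x$ is *positive* for $S$ if $V(x)\cap S=\emptyset$, and *negative* otherwise. The set $S$ is *closed* if every predicate outside $S$ is violated by some positive example.

Every specification is equivalent to exactly one closed specification. We write $\mathcal C$ for the family of closed specifications, assume $|\mathcal C|\ge2$, and put $\ell=\log_2|\mathcal C|\le n$.

Negated predicates can be added to $F$, and initial positive examples simply remove predicates from it. Disjunctions are handled by negating the predicates and the answers.

**Definition 2 (Optimal Cost).** A learner knows $F$ and asks for the labels of examples under an unknown target $S\in\mathcal C$. OPT is the least worst-case number of questions with which a randomized learner identifies every target with probability at least $2/3$. DET is the corresponding number for deterministic learners. Computation is unrestricted in both cases.

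Clearly $\mathrm{OPT}\le\mathrm{DET}$. Our upper bounds use the smaller benchmark and our hardness result uses the larger one.

**Candidates and Relaxations.** During a run, the *candidate* $H$ is the set of predicates satisfied by all positive examples seen so far. It is closed, contains the target, and is consistent with all answers. An example $x$ is *open* if $V(x)\cap H\ne\emptyset$. It is *refuted* if it is negative for every member of $\mathcal C$ consistent with the answers.

**Definition 3 (Relaxation).** A relaxation of $H$ is an inclusion-minimal nonempty set of the form $V(x)\cap H$. The example $x$ is a *witness* for it. We write $\Delta$ for the largest number of relaxations of any $H\in\mathcal C$.

Three observations are used throughout.

1. Each positive answer to an open example shrinks $H$, so there are at most $n$ of them.
2. If $y$ is open, then $V(y)$ contains a relaxation, and a negative answer to its witness refutes $y$.
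3. The target equals $H$ if and only if the witnesses of all relaxations are negative.

The following bounds are randomized versions of those in [2].

**Claim 1.** $\Delta\le3\,\mathrm{OPT}$ *and* $\ell\le\mathrm{OPT}+1$.

**Efficient Learners.** In computational statements, examples are bit strings, predicates are Boolean circuits, and the solver is an NP oracle. A learner is *efficient* if its expected running time, given the solver, is polynomial in its input size and OPT.

A *prior* is given by a nondeterministic circuit accepting a nonempty set $Z$, together with a circuit $g$ that maps $Z$ to subsets of $F$. It is the distribution of the closed specification equivalent to $g(z)$, for uniform $z\in Z$. This includes every distribution given by a sampling circuit. It also includes the uniform distribution on $\mathcal C$, because being closed is an NP property.

All proofs appear in Appendix A.

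## 4. The Sift Algorithm

We present the main loop, explain its implementation, and then state its guarantees.

### 4.1 Sift in a Nutshell

**Algorithm 1: Main loop of Sift** (predicates $F$, prior $\mu$)

```
H := F
repeat
    compute one witness for each relaxation of H: x_1, ..., x_d
    if d = 0: return H
    with probability 1/(2d):                          // sweep
        ask about all of x_1, ..., x_d
        if all are negative: return H
    otherwise:                                        // single question
        sample specifications from mu, conditioned on the answers so far
        ask about the x_i that is positive for the most samples
    remove V(x) from H for every x just found positive
```

The loop needs no knowledge of OPT or $\Delta$. It returns only a confirmed candidate, so its output is correct even for targets outside the support of $\mu$. If no specification in that support is consistent with the answers, the single question uses an arbitrary witness.

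### 4.2 Implementing Sift

**Computing the Relaxations.** We proceed as in [2]. Ask the solver for an open example that satisfies at least one predicate from each relaxation already found. Then use further solver calls to shrink its violations in $H$ to a minimal nonempty set. Each repetition produces a new relaxation, and the first call fails exactly when all have been found.

**Sampling.** We use the standard hashing method of [11, 12]. Given a circuit accepting a nonempty set $Z$ and a number $\eta>0$, it samples within total variation distance $\eta$ of the uniform distribution on $Z$. It uses an NP oracle and takes time polynomial in the circuit size and $1/\eta$. Its oracle calls only ask for members of $Z$ with prescribed prefixes and hash values, so it also applies to nondeterministic circuits. Consistency with the answers is one more condition on $Z$.

Let $p$ be the largest posterior probability that one of the $d$ witnesses is positive. We take $\eta=1/(16d)$ and $O(d^2\log(2d))$ samples. By Hoeffding's inequality, with probability at least $1/2$ all $d$ estimates are accurate to within $1/(8d)$. Hence:

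> **(∗)** If $p\ge1/(2d)$, then with probability at least $1/2$ the selected witness has posterior probability at least $p/2$ of being positive.

### 4.3 Complexity Analysis

We first make the idea of Section 2.2 precise. A decision tree of membership questions *settles* $S$ if no other member of $\mathcal C$ reaches the same leaf as $S$, and the path of $S$ has at most $4\,\mathrm{OPT}$ negative answers.

Fix a tree, an integer $m\ge1$, and a moment in the run of any learner. Let $y_1,y_2,\dots$ be the examples answered negatively along the path of the current candidate $H$. The tree's *counter* is the largest $\pi$ such that $y_1,\dots,y_\pi$ are all refuted. Its *window* is $y_{\pi+1},\dots,y_{\pi+m}$, cut short if the path ends.

**Claim 2.**

*(a) Some distribution on trees settles each $S\in\mathcal C$ with probability at least $2/3$.*

*(b) The counter of a tree never decreases. If the tree settles the target, its counter is at most $4\,\mathrm{OPT}$.*

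*(c) Suppose that a tree settles the target, and take its window when the candidate is $H$. Once all examples in that window are refuted, either the counter has grown by at least $m$ or the target is $H$.*

**Theorem 1.** *Algorithm 1 is efficient, always returns the target, and asks $O(n\cdot\mathrm{OPT})$ questions in expectation on every target. If the target is drawn from $\mu$, then for every $t\ge1$, with probability at least $1-2^{-t}$ it asks*
$$O\big(n+(\sqrt\ell+t)\,\mathrm{OPT}\big)$$
*questions.*

By Claim 1, the expected cost under $\mu$ is in particular $O(n+\mathrm{OPT}^{3/2})$.

The additive $n$ exceeds $\sqrt n\cdot\mathrm{OPT}$ only when $\mathrm{OPT}<\sqrt n$. In that range, the classical halving strategy, implemented with a solver as in [6], already suffices. The full Sift algorithm runs Algorithm 1 and halving separately, alternates their questions, and stops when either finishes.

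**Theorem 2.** *Sift is efficient and always returns the target. If the target is drawn from $\mu$, then for every $t\ge1$, with probability at least $1-2^{-t}$ it asks $O((\sqrt n+t)\,\mathrm{OPT})$ questions.*

The exponential tail makes the guarantee insensitive to the choice of prior.

**Corollary 1.** *If Sift is given $\mu$ and the target is drawn from a distribution $\nu\le2^b\mu$, the expected number of questions is $O((\sqrt n+b)\,\mathrm{OPT})$. Moreover, outside a set of $\mu$-measure at most $2^{-\sqrt n}$, every individual target costs $O(\sqrt n\cdot\mathrm{OPT})$ questions in expectation.*

For example, $\mu$ may run a uniformly random $\lceil\sqrt n\,\rceil$-bit randomized program for a fixed polynomial number of steps. Sift then achieves the factor $O(\sqrt n)$ on the targets generated by each such program, without knowing which program is used.

## 5. The Limit of Efficient Learning

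This section shows that the exponent in Theorem 2 cannot be improved.

**Theorem 3.** *Fix $0<\varepsilon<1/2$ and $\delta>0$. Suppose that a randomized learner with an oracle from PH runs in expected time polynomial in its input size and DET. Suppose also that, for every $F$, with probability at least $\delta$ it identifies a uniformly random member of $\mathcal C$ within $O(n^{1/2-\varepsilon}\cdot\mathrm{DET})$ questions. Then PSPACE = PH.*

### 5.1 Staged Predicate Sets

A *stage* is a set $B$ of predicates with two families of subsets, called *passes* and *moves*. A staged predicate set consists of $h$ disjoint copies of $B$. An example chooses $k\le h$, a pass in each of the stages $1,\dots,k-1$, and a move in stage $k$. It violates exactly the predicates in the chosen sets. Strings that encode no such choice violate nothing.

A set *fits* if it is disjoint from the target. Thus an example is positive exactly when all its chosen sets fit. If no pass fits in some stage, every example that reaches a later stage is negative.

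### 5.2 Hiding a Proof in a Stage

We use Shamir's theorem [13] in the form given by Shen's protocol [14]. For a quantified Boolean formula $\varphi$ and any $s$ exceeding a fixed polynomial in $|\varphi|$, there is a protocol with at most $s$ rounds over the field $\mathbb F=\mathrm{GF}(2^s)$. In each round the prover sends a polynomial of degree at most $s$ and receives a *reply* in $\mathbb F$. Acceptance of a transcript is decidable in polynomial time. A *prefix* is a partial transcript ending in a prover message. The protocol has two properties.

- If $\varphi$ is true, some prover is accepted for every sequence of replies.
- If $\varphi$ is false, every prefix $\sigma$ has a set $\mathrm{Bad}(\sigma)$ of at most $s$ replies, such that in every accepted transcript some prefix is followed by one of its bad replies.

The bad replies are the points where an incorrect polynomial agrees with the correct one.

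**Parameters.** Let $s$ be a power of two. Put $a=\lceil4/\varepsilon\rceil$, $j=2a+2$, $W=s^a$ and $h=2W$. Encode prefixes as strings of $L=O(s^3)$ bits. Draw $\Gamma:\{0,1\}^L\to[W]^{L+2}$ from a $W$-wise independent family of polynomial-size circuits, and regard $\Gamma(\sigma)$ as the set of its entries.

**Cells.** A stage has $W$ *columns*, each with $s$ *cells*. The predicates of a cell are indexed by $\{0,1\}\times[j]\times[s]$. For $\beta\in\{0,1\}$ and $v\in[s]^j$, the *guess* $(\beta,v)$ is the set of all predicates of the cell except $(\beta,1,v_1),\dots,(\beta,j,v_j)$. We call $\beta$ its *coin*. A cell has $D=2s^j$ guesses. One guess for each cell of a column gives $s$ coins, which we read as an element of $\mathbb F$, the *value* of the column.

**Keys.** A *key* consists of an accepted transcript and one guess for each cell in the columns $\bigcup_\sigma\Gamma(\sigma)$, where $\sigma$ ranges over the transcript's prefixes. The reply to each $\sigma$ must equal the sum of the values of the columns in $\Gamma(\sigma)$. As a set of predicates, a key is the union of its guesses.

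**Passes and Moves.** A pass is a union of one guess for every cell. A move is either a single guess, or a key together with one arbitrary predicate of the stage.

Call the resulting predicate set $F_\varphi$. It has $n=4js^2W^2$ predicates, and their circuits can be constructed in time polynomial in $s$.

**Claim 3.** *If $\varphi$ is true, then $\mathrm{DET}(F_\varphi)=O(s^5WD)$ for every $\Gamma$.*

**Claim 4.** *If $\varphi$ is false, any learner that asks at most $Q$ questions identifies a uniformly random target with probability $O(Q/(W^2D))+o(1)$, as $s\to\infty$. The probability includes the choice of $\Gamma$, and the learner may be computationally unbounded.*

The constants in both claims depend only on $\varepsilon$.

## 6. Deterministic Learners

The windows of Section 4.3 also give a result about every target. In this section, computation is unrestricted and there is no prior.

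**Theorem 4.** *For every set of $n$ predicates,*
$$\mathrm{DET}=O\Big(\mathrm{OPT}\cdot\sqrt{n\log(2\,\mathrm{OPT})}\Big).$$
*For infinitely many $n$ there is a set of $n$ predicates with $\mathrm{OPT}=O(n^{3/2})$ and $\mathrm{DET}=\Omega\big(\mathrm{OPT}\cdot\sqrt{n/\log n}\big)$.*

For the upper bound, the learner draws its single questions from the windows of an optimal randomized learner. We make its failure probability smaller than $2^{-n}$, so that one choice of randomness works for all targets. The lower bound uses stages in which half of the locks open a shortcut.

## 7. Related Work

**Learning over Dependent Predicates.** The problem and the use of minimal relaxations come from [1]. The sweep, the factor $n$, and the deterministic bound $\Delta\le\mathrm{DET}$ are from [2]. Bshouty and Makhoul [3] obtain a factor $O(d/\log d)$, where $d$ is the degree of the Hasse diagram of $\mathcal C$, in time polynomial in the full table of specifications and examples. Both $d$ and this table can be exponential in $n$. These are worst-case guarantees, whereas Theorem 2 allows exceptional targets.

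**Decision Trees.** Moshkov [5] and Hegedűs [4] bound the number of membership questions using the extended teaching dimension and the logarithm of the class size. Bshouty et al. [6] show how to implement halving with an NP oracle. Greedy splitting also approximates the optimal *average* cost within a factor logarithmic in the class size [7], and Li, Liang and Mussmann [8] give its tight analysis for the uniform prior. That benchmark can be smaller than ours, but the factor can be nearly linear in $n$. Arunachalam, Gilani and Mande [19] study separations between query models for unrestricted classes. Counting only one kind of answer, as our counter does, is familiar from work on AND-functions [18].

**Question Selection in Synthesis.** Oracle-guided synthesis [10] asks about inputs that distinguish two consistent programs. Ji et al. [9] choose questions by sampling programs from a prior and seeking a balanced split. Our single questions also use sampling, but seek acceptance and are combined with sweeps.

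**Interactive Proofs.** Deriving replies from the transcript is the idea of Fiat and Shamir [15]. The soundness property we use is called round-by-round soundness in [16]. Computing a highly independent function from a few entries of a random table goes back to Siegel [17]. In our reduction, the table is the unknown specification itself.

## 8. Conclusion

For conjunctions and disjunctions of arbitrary predicates, a learner with a solver can come within a factor $O(\sqrt n)$ of the optimal worst-case number of questions on all but a $2^{-\sqrt n}$ fraction of the targets. Unless PSPACE = PH, no efficient learner achieves a smaller exponent even on a constant fraction. When the optimum is polynomial, the same exponent governs the benefit of randomization. These results do not cover the DNF specifications also considered in [1], and we have not evaluated Sift experimentally.

## A. Proofs

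Throughout, $R=\mathrm{OPT}\ge1$.

### A.1 Section 3

**Claim 1 Proof.** Let $M$ be a relaxation of $H\in\mathcal C$. By minimality, the specifications $H$ and $H\setminus M$ differ exactly on the examples with $V(x)\cap H=M$. An optimal learner outputs $H$ with probability at least $2/3$ on the first target and at most $1/3$ on the second. On target $H$, it therefore asks about one of these examples with probability at least $1/3$. The sets of examples are disjoint for distinct relaxations, so $\Delta/3\le R$.

With its randomness fixed, the learner has at most $2^R$ outputs. Averaging over targets gives $\frac23|\mathcal C|\le2^R$, and hence $\ell\le R+1$. ∎

### A.2 Section 4

**Claim 2 Proof.** (a) Fixing the randomness of an optimal learner gives a tree of depth at most $R$. Extend each leaf as follows, where $S'\in\mathcal C$ is its output. For each predicate outside $S'$, ask about an example that violates it and is positive for $S'$. Then ask about a witness for each relaxation of $S'$.

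If $S'$ is the target, these answers leave no other closed specification, and the path has at most $R+\Delta\le4R$ negative answers. This happens with probability at least $2/3$.

(b) An example that is positive for $H$ is positive for the target and for every later candidate. A refuted example is negative for all of them. Their paths therefore agree with the path of $H$ through the answer to $y_\pi$. Both statements follow.

(c) If the window has $m$ examples, the same argument extends the common path through $y_{\pi+m}$. If it is shorter, the target follows the entire path of $H$. Since the tree settles the target, the target is $H$. ∎

We use two standard tail bounds.

**Claim 5.** *Consider a random process that ends with probability one, and let $K,t\ge0$.*

*(a) Suppose that steps are marked depending only on the past, and that each marked step succeeds with conditional probability at least $\gamma$. The probability of having more than $2(K+t)/\gamma$ marked steps and at most $K$ successes is at most $e^{-t}$.*

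*(b) Suppose that each step has a cost in $[0,\Delta]$ with conditional mean at most $3/2$. Except with probability $e^{-t}$, the total cost is at most three times the number of steps, plus $t\Delta$.*

*Proof.* Since $1-\gamma(1-1/e)\le e^{-\gamma/2}$, the quantity $\exp(\frac\gamma2\cdot\#\text{marked}-\#\text{successes})$ is a nonnegative supermartingale. Since $e^z\le1+2z$ on $[0,1]$, so is $\exp((\text{cost}-3\cdot\#\text{steps})/\Delta)$. Both start at 1. Apply Markov's inequality to their final values. ∎

**Theorem 1 Proof.** Correctness is observation 3 of Section 3. Every sweep except the last shrinks $H$, and each step is a sweep with probability at least $1/(2\Delta)$. On every target, the expected number of steps is thus at most $2\Delta(n+1)$. A step asks at most $3/2$ questions in expectation and takes time polynomial in the input size and $\Delta$. With Claim 1, this proves the first sentence of the theorem.

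Now draw the target $S$ from $\mu$. The algorithm depends on $S$ only through the answers. Given its history, $S$ is therefore distributed as $\mu$ conditioned on those answers. Put $m=\lceil R/\sqrt\ell\,\rceil$. We classify each step by the number $d$ of witnesses and their largest posterior probability $p$, and apply Claim 5(a) to each class.

*Case 1: $p<1/(2d)$.* All witnesses are negative with probability at least $1/2$, so the step ends the run with probability at least $1/(4\Delta)$. The run ends only once. Except with probability $e^{-t}$, there are at most $8\Delta(1+t)$ such steps.

*Case 2: $1/(2d)\le p<1/(2m)$.* Fix a tree. Each example in its window is open, so we can assign to it a witness whose rejection refutes it. Call the step a success if it is a sweep and all assigned witnesses are negative. This has probability at least
$$\frac1{2d}(1-mp)\ge\frac1{4\Delta}.$$

If the tree settles $S$, then by Claim 2(c) every success either raises the counter by $m$ or ends the run. By Claim 2(b), there are then at most $4R/m+1\le4\sqrt\ell+1$ successes.

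Let $E$ be the event that Case 2 occurs more than $8\Delta(4\sqrt\ell+1+t)$ times. For every fixed tree, we have shown that
$$\Pr[E\text{ and the tree settles }S]\le e^{-t}.$$
The event $E$ does not depend on the tree. Drawing the tree from Claim 2(a), independently of the target and the run, gives $\frac23\Pr[E]\le e^{-t}$.

*Case 3: $\max\{1/(2d),1/(2m)\}\le p\le1/2$.* By (∗), the step is a single question with a positive answer with probability at least $p/8\ge1/(16m)$. Such an answer at least doubles the posterior probability of $S$, and no answer decreases it. Except with probability $2^{-t}$, we have $\mu(S)\ge2^{-\ell-t}$, which allows at most $\ell+t$ such answers. Except with a further probability $e^{-t}$, there are at most $32m(\ell+2t)$ steps of this kind.

*Case 4: $p>1/2$.* By (∗), the step receives a positive answer with probability at least $1/16$. At most $n$ steps do so. Except with probability $e^{-t}$, there are at most $32(n+t)$ such steps.

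We have $\Delta\le3R$, $m\le R$ and $m\ell\le R\sqrt\ell+n$. The number of steps is therefore $O(n+(\sqrt\ell+t)R)$. Claim 5(b) gives the same bound for the number of questions. The failure probabilities sum to less than $8\cdot2^{-t}$, and replacing $t$ by $t+3$ completes the proof. ∎

**Theorem 2 Proof.** We first analyze halving. Let $\mathcal V\subseteq\mathcal C$ be the specifications consistent with its answers, and suppose that $|\mathcal V|\ge2$. Let $\gamma$ be the largest fraction of $\mathcal V$ that gives the minority label to a single example.

Run an optimal learner for at most $R$ questions, always answering with the majority label. A uniform member of $\mathcal V$ disagrees with some answer with probability at most $R\gamma$, and equals the output with probability at most $1/2$. Hence $2/3\le R\gamma+1/2$, so $\gamma\ge1/(6R)$. Always asking the most balanced question thus gives
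$$\mathrm{DET}=O(R\ell)=O(R^2).\tag{1}$$

To implement a step, draw $O(n^3)$ samples within distance $1/(48n)$ of uniform on $\mathcal V$. Use the solver to find an example that splits them most evenly. Stop when the solver reports that $|\mathcal V|=1$.

Suppose that $R\le n$. There are at most $2^n$ distinct sets $V(x)$. By Hoeffding's inequality and a union bound, except with probability $2^{-n}$, all empirical fractions in the first $12n^2+1$ steps are accurate to within $1/(24n)$. Each question then eliminates at least a $1/(12R)$ fraction of $\mathcal V$, and halving finishes within $12R\ell+1=O(R^2)$ questions.

Alternating the two procedures at most doubles the cost of the cheaper one, up to one question. If $R\ge\sqrt n$ or $t\ge n$, the bound of Theorem 1 is $O((\sqrt n+t)R)$. Otherwise, halving uses $O(R^2)=O(\sqrt n\,R)$ questions, except with probability $2^{-n}\le2^{-t}$. ∎

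**Corollary 1 Proof.** Replacing $\mu$ by $\nu$ as the distribution of the target multiplies the probability of any event by at most $2^b$. Apply Theorem 2 with $t+b$ and sum the tail.

For the second statement, suppose that the targets with expected cost above $c\sqrt n\,R$ have measure greater than $2^{-\sqrt n}$. Conditioning $\mu$ on them gives $\nu\le2^{\sqrt n}\mu$. For a large enough constant $c$, this contradicts the first statement. ∎

### A.3 Section 5

**Claim 3 Proof.** The learner handles the stages in order. On entering a stage, it knows the target on all earlier stages and has a fitting pass for each. It can therefore test any move with one question.

It follows the winning prover. For each prefix $\sigma$, it finds a fitting guess for every cell in the columns $\Gamma(\sigma)$ by trying all $D$ guesses, reusing any guess chosen earlier. The guesses determine the reply. This costs at most $s^2(L+2)D$ questions in the stage.

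If all these searches succeed, the learner has a fitting key. By adding each predicate to it in turn, it learns the target on the whole stage. It continues if some pass fits, and otherwise knows that all later examples are negative.

If a search fails, no pass fits, and again all later examples are negative. The learner then tests all $sWD$ guesses of the stage, which determines whether any key fits. If one does, it learns the stage as before. If none does, the labels of all moves are already known.

The exhaustive search occurs at most once. The total is at most $hs^2(L+2)D+sWD+n=O(s^5WD)$. ∎

**Claim 4 Proof.** We describe a typical instance and then simulate the learner in a more informative model.

*The map $\Gamma$.* Except with probability
$$2^W\cdot2^{LW}\cdot2^{-(L+2)W}=2^{-W},$$
every set of at most $W/2$ columns contains $\Gamma(\sigma)$ for fewer than $W$ strings $\sigma$. This is a union bound over sets of columns and $W$-tuples of distinct strings. Fix a map with this property.

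*The uniform target.* The *content* of a cell is its intersection with the closed target. It is *legal* if some guess fits it. A cell has $2((s+1)^j-1)\ge D$ nonempty legal contents. Each of these determines the coin of every fitting guess, and the two coins occur equally often. A given guess fits at most a fraction $\rho=2^j/D$ of them.

A stage is legal if all its cells are. Let $N\ge2^{sW}$ be the number of legal contents of a stage. Every predicate outside a legal cell content belongs to some fitting guess. Consequently, the closed targets whose first $k$ stages are legal are exactly the combinations of $k$ arbitrary legal stages with a closed target for the remaining $h-k$ stages. In particular, $|\mathcal C|\ge N^{2W}$.

A closed target contains every predicate after its first illegal stage. The fraction of targets with an illegal stage among the first $W$ is therefore at most
$$\frac{W\,N^{W}\,2^{|B|}}{N^{2W}}\le W\,2^{\,2js^2W-sW^2}=o(1).$$
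Given that these stages are legal, one of their cells is empty with probability at most $sW^2/D=o(1)$.

Condition on neither event occurring, and fix the later stages and the learner's randomness. The cells of the first $W$ stages are now independent and uniform over nonempty legal contents. From here on, columns and cells refer to these stages.

*The simulation.* We maintain a set of *exposed* columns, whose contents are public. To answer a question, examine its guesses in order, and answer negatively at the first that does not fit. Examining a guess in an unexposed column is a *probe*.

A column is exposed after a successful probe, or after its $\theta$-th failed probe, where $\theta=\lfloor1/(4\rho)\rfloor$. We call these exposures *paid*. Once a stage has $W/2$ paid exposures, its other columns are exposed for free.

If all examined guesses fit and the question contains a key in one of the first $W$ stages that is not yet fully exposed, the simulation *aborts*. In every other case, the probes, the exposed columns and the later stages determine the true answer.

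Each observation concerns a single cell, so the unexposed cells remain independent given the history. The failed probes in a column exclude an event of probability at most $\theta\rho\le1/4$. Conditioning on them at most doubles the probability of any event concerning that column's cells.

*Few columns are exposed.* There are at most $Q$ failed probes, and each probe succeeds with conditional probability at most $2\rho$. For large $s$ we have $\rho\le1/4$, so the expected number of successful probes is at most $4\rho Q$. The expected number of paid exposures is then at most $4\rho Q+Q/\theta\le12\rho Q$. Exposing everything requires $W^2/2$ paid exposures, which has probability at most $24\rho Q/W^2$.

*Aborting is unlikely.* An aborting key contains an accepted transcript whose replies are computed from the true coins. Since $\varphi$ is false, some prefix $\sigma$ has its true reply in $\mathrm{Bad}(\sigma)$, with all columns of $\Gamma(\sigma)$ exposed by paid exposures.

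Say that a paid exposure *completes* $\sigma$ if it exposes the last column of $\Gamma(\sigma)$ in its stage. Condition on the history through the probe that triggers a paid exposure. This determines which strings it completes. The $s-1$ cells of the column other than the probed one have been conditioned only on failed probes. Their coins therefore take any prescribed values with probability at most $2\cdot2^{-(s-1)}$. The other columns of $\Gamma(\sigma)$ are known, so each completed prefix receives a bad reply with probability at most $4s2^{-s}$.

By the choice of $\Gamma$, fewer than $W$ strings are completed in each stage. The probability of aborting is at most $4sW^22^{-s}=o(1)$.

*Conclusion.* If the simulation ends without aborting and a cell is unexposed, the learner's output has the correct content there with conditional probability at most $2/D$. Altogether, the success probability is at most $24\rho Q/W^2+o(1)$. ∎

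**Theorem 3 Proof.** Let $U=O(s^5WD)$ be the explicit bound from Claim 3. Let $Q=O(n^{1/2-\varepsilon}U)$ be the learner's promised number of questions when $\mathrm{DET}\le U$. Since $n=O(s^2W^2)$,
$$\frac{Q}{W^2D}=O\big(s^6W^{-2\varepsilon}\big)=O(s^{-2}).$$

Given $\varphi$, construct $F_\varphi$ and use the solver to sample a target within distance $1/s$ of uniform. Run the learner on it. Stop the run if it exceeds $Q$ questions, or $2/\delta$ times its expected time bound for $\mathrm{DET}\le U$. Accept if it returns a specification equivalent to the target, which the solver can check. All of this takes time polynomial in $s$.

If $\varphi$ is true, Claim 3 and Markov's inequality give acceptance probability at least $\delta/2-o(1)$. If $\varphi$ is false, Claim 4 gives acceptance probability $o(1)$. By repetition, a PSPACE-complete problem lies in BPP relative to an oracle from PH, and hence in PH. ∎

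### A.4 Section 6

**Theorem 4 Proof, Upper Bound.** If $R<\sqrt n$, the result follows from (1). Assume that $R\ge\sqrt n$, and put
$$\lambda=\log_2(2R),\qquad m=\big\lceil R\sqrt{\lambda/n}\,\big\rceil,\qquad P=\lceil R\lambda\rceil.$$
Examples with the same violations are interchangeable, so we may assume that $|X|\le2^n$. In particular, $\lambda\le n+1$.

Consider a learner that repeats the following *period*.

1. Perform $P$ steps. In each, draw a tree from Claim 2(a) and a uniform index in $[m]$. Ask about the example at that index in the tree's current window, if there is one. Let $\nu_i$ be the resulting measure on examples at step $i$. Its total mass is at most 1.
2. Call an example *undecided* if it is open and not refuted. While the undecided examples have mass greater than $1/(8m)$ under $\nu_1+\dots+\nu_P$, assign each to a relaxation contained in its violations. Ask about a witness of the relaxation with the largest assigned mass.
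3. Sweep, and return the candidate if all answers are negative.

There are at most $n+1$ periods, and the output is correct. In part 2, the undecided set only shrinks, and each negative answer removes at least a $1/\Delta$ fraction of its mass. Thus part 2 has at most $\Delta\ln(8mP)+1=O(P)$ negative answers. Apart from at most $n$ positive answers in the whole run, each period costs $O(P)$ questions.

Fix a target $S$. Call step $i$ *rich* if the positive examples have $\nu_i$-mass greater than $1/(8m)$. Window examples are open, so at most $n$ steps receive a positive answer. By Claim 5(a) with $K=t=n$, there are more than $32nm$ rich steps with probability at most $e^{-n}$. Since $|\mathcal C|\le2^n$, we can fix the sequence of trees and indices so that no target has more than $32nm$ rich steps. The learner is now deterministic, and at most $32nm/P$ periods consist only of rich steps.

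Consider a period containing a step $i$ that is not rich. After part 2, every example that is not refuted is positive or undecided. Such examples have $\nu_i$-mass at most $1/(4m)$. For a random tree, the window it had at step $i$ is therefore entirely refuted with probability at least $3/4$. With probability at least $5/12$, the tree also settles $S$.

By Claim 2(c), either $S$ was already the candidate and this period is the last, or all these trees gain at least $m$ on their counters. Consider the expected counter of a random tree, counting trees that do not settle $S$ as zero. By Claim 2(b), it never decreases and is at most $4R$. Hence there are $O(R/m+1)$ periods of this kind.

The total number of questions is
$$O\big(n+nm+(R/m+1)P\big)=O\big(n+R\sqrt{n\lambda}+R\lambda\big)=O\big(R\sqrt{n\lambda}\big).\qquad∎$$

**Theorem 4 Proof, Lower Bound.** Let $W\ge2$ be a power of two and put $j=2\log_2W$. We use $W$ stages, each with $W$ cells. A cell has predicates $[j]\times\{0,1\}$. For $v\in\{0,1\}^j$, the guess $v$ is the set $\{(i,1-v_i):i\in[j]\}$, so a cell has $W^2$ guesses. A pass is a union of guesses for $W/2$ distinct cells. A move is one guess together with at most one further predicate of the stage. Thus $n=4W^2\log_2W$.

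A randomized learner visits the cells of the current stage in random order, trying all guesses until one fits. If none fits, every example reaching this stage is negative. Otherwise, it adds single predicates to the fitting guess and learns the whole stage. It continues only if a pass fits.

In a stage with a fitting pass, it visits at most two cells in expectation. It enters at most one other stage, where it visits at most $W$ cells. Its expected cost is at most $3W^3+n$, and Markov's inequality gives $\mathrm{OPT}=O(W^3)$.

Against a deterministic learner, an adversary uses $W$ phases of $W^3/2$ questions each. At the start of phase $k$, the earlier stages are fixed and each has a fitting pass. A question that does not reach stage $k$ is answered truthfully. Any other question contains a guess in stage $k$. The adversary crosses out one such guess and answers negatively.

Throughout the phase, at least $W/2$ cells retain a guess that is not crossed out. At its end, the adversary chooses such a guess $v$ in each cell that has one. It sets that cell's content to $\{(i,v_i):i\in[j]\}$, which only $v$ fits, and puts all predicates of the other cells into the target. This respects every answer and leaves a fitting pass.

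At any moment of a phase, the adversary could either fix the current stage in this way or put all its predicates into the target. These choices give inequivalent specifications consistent with all answers, so the learner cannot stop. Hence $\mathrm{DET}\ge W^4/2$, and
$$\mathrm{DET}/\mathrm{OPT}=\Omega(W)=\Omega\big(\sqrt{n/\log n}\big).\qquad∎$$
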